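\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{url}

\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\Rul}{\mathcal{R}}
\newcommand{\tr}{\mathcal{E}}
\newcommand{\ident}{\mathbf{1}}
\newcommand{\cmp}{\mathbin{;}}
\newcommand{\conv}{^{\smallsmile}}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}

\begin{document}

\title{Short proofs for graph saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Graph saturation is a procedure of Joosten for reasoning about equations between binary relations, built from intersection, composition and converse.
We give shorter proofs of his two main results.
First, on finitely many equations over finitely many symbols, the procedure reaches a conflict exactly when the equations have no model.
Otherwise its limit has a model as a quotient.
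The same procedure semi-decides entailment.
Second, the existence of a model is undecidable.
For the first result, we combine the usual argument for the chase with a single quotient map that preserves all rules.
For the second, we add two equations to an instance of the word problem for semigroups.
This reduction needs only composition, the empty relation and one constant.
\end{abstract}

\section{Introduction}

The question `can this data be completed so that it satisfies these equations' arises whenever the invariants of an information system are written in terms of binary relations, as they are in the language Ampersand~\cite{Ampersand}.
A natural way to attack it is to look for an equation that fails, add the data that is missing, and repeat.
Joosten~\cite{Joosten18} made this precise under the name graph saturation, for equations built from intersection, composition and converse.
He proved that the procedure semi-decides inconsistency and entailment, and that neither problem is decidable.

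This paper proves both results again, for the same procedure and the same rules, by a shorter route.
The one result we use without proof is the undecidability of the word problem for semigroups.

\subsection{Approach}
We sketch the argument first; the terms in italics get their definitions in later sections.

Saturation turns a set of \emph{sentences} into \emph{graph rules}, and keeps \emph{repairing} their \emph{violations} in a growing \emph{graph}.
If there is a \emph{model}, then a map from the current graph to that model can be extended over every repair.
The graph therefore never acquires a \emph{conflict}, because the model has none.
Conversely, suppose that no conflict appears.
If the repairs are scheduled \emph{fairly}, the limit has no violations.
Now identify the vertices that the limit declares to be equal.
Edges are unaffected by this: two vertices are joined before the identification if and only if they are joined after it.
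So the quotient has no violations either, and it is a model.
We prove this for an arbitrary initial graph.
\emph{Consistency} is then the case of the empty graph, and \emph{entailment} is the case of a single edge.

For undecidability, we read the defining relations of a semigroup as sentences.
To say that two words $u$ and $v$ differ, we add
\[ c\cmp u\cmp d = c \qquad\text{and}\qquad c\cmp v\cmp d = \bot , \]
where $c$ is a \emph{constant}, $d$ is a new symbol and $\bot$ is the empty relation.
If $u$ and $v$ are equal in the semigroup, these sentences contradict each other.
If not, a Cayley graph with one extra edge is a model.

\subsection{Related Work}
We discuss the earlier proofs of the two results, and then the sources of the ideas in ours.

\paragraph{Graph Saturation.}
The definitions, the rules and the algorithm below are those of Joosten~\cite{Joosten18}, whose results settle conjectures from his work on Amperspiegel~\cite{Amperspiegel}.
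He also formalised nine of the ten lemmas of that paper in Isabelle/HOL, staying close to the written proofs~\cite{AFP}.
To extract a model from a saturated graph, his proof retracts the graph onto representatives, and then places the constants by means of several further maps~\cite[Lemmas 7 and 8]{Joosten18}.
His undecidability proof follows Krisnadhi and Lutz~\cite{KL07}: it encodes two context free grammars and argues by induction on parse trees.

\paragraph{The Chase.}
In database terms, graph rules are tuple-generating dependencies, saturation is the chase~\cite{BV84}, and its limit is a universal model~\cite{DNR08}.
Gerlach~\cite{Gerlach26} gives a recent formal account.
What we call a sound pair is an injectivity consequence in the sense of Ad\'amek, H\'ebert and Sousa~\cite{AHS07}.
Section~\ref{sec:rules} is the standard argument from this literature, and we do not claim to improve on it.
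The graphs of terms go back to Freyd and Scedrov~\cite{FS90} and to Andr\'eka and Bredikhin~\cite{AB95}.
Dividing out an axiomatised equality is the familiar last step of completeness proofs for first order logic.

\paragraph{Word Problems.}
The word problem for semigroups is undecidable by Post~\cite{Post47} and Markov~\cite{Markov47}.
It is a classical source of undecidable implication problems, see for instance Chandra and Vardi~\cite{CV85}, and representing a monoid by its right multiplications is Cayley's construction.
We borrow the device of enclosing $u$ and $v$ between two new letters from Markov's proof that properties of finitely presented monoids, such as triviality, are undecidable~\cite{Markov51}.

\subsection{Contributions and Outline}
Our contribution is a simpler proof, assembled from the classical ideas above.
It departs from the proof in~\cite{Joosten18} in three places.
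One quotient map replaces the retraction and the maps built on it.
Because this map reflects edges, all rules pass to the quotient at once, and the constants can be read off afterwards.
Next, one statement about initial graphs replaces the separate arguments for consistency and entailment.
Finally, the reduction has no grammars, no parse trees, and no sentences that force paths to exist.
It also applies to a smaller language: like the earlier reduction it avoids intersection and the full relation, and in addition it avoids converse and the identity.

Section~\ref{sec:background} states the two problems.
Section~\ref{sec:rules} treats rules and chains, and Section~\ref{sec:translation} links them to sentences and models.
Correctness of the procedure is Theorem~\ref{thm:correct} in Section~\ref{sec:procedure}.
Undecidability is Theorem~\ref{thm:undecidable} in Section~\ref{sec:undecidable}, and Section~\ref{sec:conclusion} concludes.

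\section{Background and Problem Statement}\label{sec:background}
We fix a set of \emph{labels} $\Lab$ that contains $\bot$, $\top$ and $\ident$, and a possibly empty set of \emph{constants} $\Con\subseteq\Lab$.

\begin{definition}[Graph, Conflict]
A \emph{graph} has a set of vertices $V$ and a set of edges $E\subseteq\Lab\times V\times V$.
It is \emph{finite} if both sets are.
Subgraphs and unions are taken componentwise.
An edge with label $\bot$ is a \emph{conflict}, and a graph without such edges is \emph{conflict free}.
\end{definition}

\begin{definition}[Term, Sentence]\label{def:semantics}
\emph{Terms} are formed from labels with $\sqcap$, $\cmp$ and ${}\conv$.
In a graph $G$ with edges $E$, they denote the following relations:
\begin{align*}
\sem{l}{G} &= \{(x,y)\mid (l,x,y)\in E\}\\
\sem{e\sqcap e'}{G} &= \sem{e}{G}\cap\sem{e'}{G}\\
\sem{e\conv}{G} &= \{(y,x)\mid (x,y)\in\sem{e}{G}\}\\
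\sem{e\cmp e'}{G} &= \{(x,y)\mid \exists z.\ (x,z)\in\sem{e}{G}\wedge(z,y)\in\sem{e'}{G}\}
\end{align*}
A \emph{sentence} is an equation $e=e'$ between terms, and it \emph{holds} in $G$ if $\sem{e}{G}=\sem{e'}{G}$.
The \emph{inclusion} $e\sqsubseteq e'$ is the sentence $e=e\sqcap e'$.
\end{definition}
Thus $e\sqsubseteq e'$ holds if and only if $\sem{e}{G}\subseteq\sem{e'}{G}$, and every sentence is equivalent to two inclusions.

\begin{definition}[Standard, Model, Consistent, Entails]
A graph $G$ with vertices $V$ is \emph{standard} if $V\neq\emptyset$ and
\[
\sem{\bot}{G}=\emptyset,\qquad \sem{\top}{G}=V\times V,\qquad \sem{\ident}{G}=\{(x,x)\mid x\in V\},
\]
and $\sem{c}{G}=\{(c,c)\}$ for each $c\in\Con$.
A \emph{model} of a set of sentences $\Th$ is a standard graph in which they all hold.
The set $\Th$ is \emph{consistent} if it has a model, and it \emph{entails} the sentences that hold in all of its models.
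\end{definition}

As an example, let $\mathtt{m}$ relate employees to their managers, and consider
\[
\Th=\{\ \ident\sqsubseteq \mathtt{m}\cmp\mathtt{m}\conv,\quad \mathtt{m}\cmp\mathtt{m}\sqsubseteq\mathtt{m},\quad \mathtt{m}\sqcap\ident\sqsubseteq\bot\ \}.
\]
Everyone has a manager, managing is transitive, and nobody is their own manager.
The natural numbers with $<$ form a model.
No finite graph does, so a procedure that builds models has to allow for infinite limits.

\section{Graph Rules and Sound Chains}\label{sec:rules}
This section shows that a fair chain of sound steps converges to a least consequence graph.
Sentences play no role in it yet.

\begin{definition}[Embedding, Violation, Graph Rule]
An \emph{embedding} $f:A\to G$ is a function on vertices, not necessarily injective, such that $(l,f(x),f(y))$ is an edge of $G$ whenever $(l,x,y)$ is an edge of $A$.
Let $L$ be a subgraph of $R$.
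A \emph{violation} of $(L,R)$ in $G$ is an embedding $L\to G$ that does not extend to an embedding $R\to G$.
If there is none, $G$ \emph{maintains} $(L,R)$.
The pair $(L,R)$ is a \emph{graph rule} if $R$ is finite.
\end{definition}

For the rest of this section, $\Rul$ is any set of graph rules.

\begin{definition}[Sound, (Least) Consequence Graph]
A \emph{consequence graph} for $\Rul$ is a graph that maintains all rules in $\Rul$.
A pair $(A,B)$, with $A$ a subgraph of $B$, is \emph{sound} if every consequence graph maintains it.
A \emph{least consequence graph} of $A$ is a consequence graph $H$ such that $(A,H)$ is sound.
\end{definition}

\begin{definition}[Chain, Fair]
A \emph{chain} $S$ is a sequence of graphs $S(0),S(1),\dots$, each a subgraph of the next.
Its \emph{steps} are the pairs $(S(i),S(i+1))$, and its \emph{limit} $S(\infty)$ is the union of its graphs.
It is \emph{fair} if, for every $(L,R)\in\Rul$, every embedding $L\to S(i)$ extends to an embedding $R\to S(j)$ for some $j$.
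\end{definition}

\begin{lemma}\label{lem:chain}
If all steps of a chain $S$ are sound, then so is $(S(0),S(\infty))$.
If $S$ is also fair, then $S(\infty)$ is a least consequence graph of $S(0)$.
\end{lemma}
\begin{proof}
Given an embedding of $S(0)$ in a consequence graph, extend it to $S(1)$, then to $S(2)$, and so on.
The union of these maps is an embedding of $S(\infty)$.
For the second claim, let $(L,R)\in\Rul$.
As $L$ is finite, an embedding $L\to S(\infty)$ is an embedding in some $S(i)$, and by fairness it extends to $R$.\qed
\end{proof}

The chains admitted in~\cite{Joosten18} are the following.

\begin{definition}[Weak Pushout Step, Weak Pushout Chain]\label{def:wpc}
Let $A$ be a subgraph of $B$.
The pair $(A,B)$ is a \emph{weak pushout step} for $(L,R)$ if there are an embedding $f:L\to A$ and an extension $g:R\to B$ of $f$ with this property:
an embedding $h:A\to G$ extends to $B$ whenever $h\circ f$ extends to an embedding $R\to G$.

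\emph{Weak pushout chains} form the least class that contains a chain in both of these cases:
each of its steps has the form $(A,A)$ or is a weak pushout step for a rule in $\Rul$;
or each of its steps is $(s(0),s(\infty))$ for some weak pushout chain $s$.
\end{definition}

\begin{lemma}\label{lem:wpc}
The steps of a weak pushout chain are sound.
Hence the limit of a fair weak pushout chain $S$ is a least consequence graph of $S(0)$.
\end{lemma}
\begin{proof}
If $G$ is a consequence graph, $h\circ f$ always extends to $R$.
So weak pushout steps for rules in $\Rul$ are sound, as are the steps $(A,A)$.
The rest follows from Lemma~\ref{lem:chain}, by induction on Definition~\ref{def:wpc}.\qed
\end{proof}

\section{From Sentences to Graph Rules and Back}\label{sec:translation}
We now express by graph rules that an inclusion holds, and that a graph is standard up to a quotient.

\begin{definition}[Translation]
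The graph $\tr(e)$ of a term $e$ has two distinct marked vertices $0$ and $1$; the names of its other vertices are immaterial.
\begin{itemize}
\item $\tr(l)$ is the single edge $(l,0,1)$.
\item $\tr(e\conv)$ is $\tr(e)$ with $0$ and $1$ exchanged.
\item $\tr(e\sqcap e')$ is the union of $\tr(e)$ and a copy of $\tr(e')$ that shares only $0$ and $1$ with it.
\item $\tr(e\cmp e')$ consists of disjoint copies of $\tr(e)$ and $\tr(e')$, with the $1$ of the first glued to the $0$ of the second. The glued vertex loses its marks.
\end{itemize}
The rule $\tr(e\sqsubseteq e')$ is the pair $(\tr(e),\tr(e\sqcap e'))$.
\end{definition}

\begin{lemma}\label{lem:translate}
An inclusion holds in a graph $G$ if and only if $G$ maintains its rule.
\end{lemma}
\begin{proof}
An embedding of a union of two graphs is a pair of embeddings that agree on the shared vertices.
Comparing the four clauses above with those of Definition~\ref{def:semantics}, we get by induction on $e$ that
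\[ \sem{e}{G}=\{(f(0),f(1))\mid f:\tr(e)\to G\}; \]
in the clause for composition, the glued vertex is sent to the witness $z$.
By the same observation, $f:\tr(e)\to G$ extends to $\tr(e\sqcap e')$ if and only if $(f(0),f(1))\in\sem{e'}{G}$.
So all such $f$ extend if and only if $\sem{e}{G}\subseteq\sem{e'}{G}$.\qed
\end{proof}

\begin{definition}[Standard-rules]
Three of the \emph{standard-rules} are given directly.
They add a vertex to the empty graph, the edge $(\top,0,1)$ to two isolated vertices $0,1$, and the edge $(\ident,0,0)$ to one isolated vertex $0$.
The others are the rules of the following inclusions, for all $l\in\Lab$, all $c\in\Con$, and all $c'\in\Con$ other than $c$:
\begin{gather}
\ident\conv\sqsubseteq\ident \qquad\qquad \ident\cmp\ident\sqsubseteq\ident \label{r:equiv}\\
\ident\cmp l\cmp\ident\sqsubseteq l \label{r:cong}\\
\top\sqsubseteq\top\cmp c\cmp\top \qquad\qquad c\sqsubseteq\ident \label{r:loop}\\
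c\cmp\top\cmp c\sqsubseteq c \label{r:unique}\\
c\cmp c'\sqsubseteq\bot \label{r:distinct}
\end{gather}
For a set of inclusions $\Th$, the set $\Rul_\Th$ consists of the standard-rules and the rules of the members of $\Th$.
\end{definition}

The first three rules say that the graph is nonempty, that $\top$ is the full relation, and that $\ident$ is reflexive.
These statements and the inclusions (\ref{r:equiv})--(\ref{r:distinct}) are true in every standard graph.
So by Lemma~\ref{lem:translate}:
\begin{equation}\label{eq:models}
\text{the models of $\Th$ are the standard graphs that maintain $\Rul_\Th$.}
\end{equation}
The next lemma is what produces standard graphs.

\begin{lemma}\label{lem:quotient}
Let $H$ be a conflict free graph that maintains the standard-rules.
Identifying the vertices related by $\sem{\ident}{H}$ gives, after renaming vertices, a standard graph $M$.
The graphs $H$ and $M$ embed in each other and maintain the same graph rules.
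\end{lemma}
\begin{proof}
The relation $\sem{\ident}{H}$ is reflexive, so by~(\ref{r:equiv}) it is an equivalence.
Let $q$ send each vertex to its class, and let $M$ be the image of $H$ under $q$.
By~(\ref{r:cong}),
\begin{equation}\label{eq:reflect}
(l,x,y)\text{ is an edge of }H \iff (l,q(x),q(y))\text{ is an edge of }M .
\end{equation}
Hence a function $f$ into $H$ is an embedding if and only if $q\circ f$ is.
In particular, $q$ and any right inverse of $q$ are embeddings.
As $q$ is onto, every function into $M$ has the form $q\circ f$, and $f$ can be chosen one vertex at a time.
So an extension of $q\circ f$ lifts to an extension of $f$, and for every rule
\begin{equation}\label{eq:violation}
f\text{ is a violation in }H \iff q\circ f\text{ is a violation in }M .
\end{equation}
It follows that $H$ and $M$ maintain the same rules.

In particular, $M$ maintains the standard-rules, so it is nonempty and $\top$ is the full relation.
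By~(\ref{eq:reflect}), $\bot$ is empty and $\ident$ is the identity in $M$.
Let $c$ be a constant.
By~(\ref{r:loop}) there is a $c$-edge, and all $c$-edges are loops.
If $x$ and $y$ carry such loops, then (\ref{r:unique}) gives a $c$-edge from $x$ to $y$, so $x=y$.
Thus $c$ labels exactly one edge, a loop at some vertex $v_c$.
By~(\ref{r:distinct}) the vertices $v_c$ are distinct, so we can rename the vertices of $M$ to make $v_c=c$.\qed
\end{proof}

\section{A Procedure to Find a Model}\label{sec:procedure}
It remains to compute a fair chain and to interpret its limit.

\subsection{Computing a Fair Chain}
Let $f$ be a violation of $(L,R)$ in $A$.
To \emph{repair} it, extend $f$ to a function $g$ that sends the remaining vertices of $R$ to distinct new vertices, and add the image of $R$ under $g$ to $A$.
If the vertices of $A$ are natural numbers, the \emph{weight} of $f$ is its largest value, or $0$ if $L$ is empty.

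The \emph{saturation algorithm}~\cite[Algorithm 1]{Joosten18} takes a finite set of rules $\Rul$ and a finite graph $S(0)$ with vertices $0,\dots,n-1$.
If $S(i)$ has no violation of a rule in $\Rul$, it sets $S(i+1)=S(i)$.
Otherwise it obtains $S(i+1)$ by repairing a violation of least weight, taking the next unused numbers as new vertices.
Each step is computable, since everything in it is finite.

\begin{lemma}\label{lem:algorithm}
The saturation algorithm produces a fair weak pushout chain.
\end{lemma}
\begin{proof}
A repair is a weak pushout step: if $h:A\to G$ and $g':R\to G$ extends $h\circ f$, then extend $h$ by sending each new vertex $g(v)$ to $g'(v)$.

If the chain is unfair, some $f$ is a violation of one rule in all $S(i)$ from some point on.
Every later step then repairs a violation whose weight is at most that of $f$.
But there are only finitely many rules, each has only finitely many functions of such weight, and no violation is repaired twice.\qed
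\end{proof}

Least consequence graphs also exist when the rules or the initial graph are infinite.
In each step, repair all violations at once, with disjoint sets of new vertices.
This chain is fair.
Its steps are sound, because an embedding in a consequence graph extends over each repair separately.
So Lemma~\ref{lem:chain} applies.

\subsection{Correctness}
We state the result for inclusions.
This covers all sentences, on either side of an entailment, since an equation can be split in two.

\begin{theorem}\label{thm:correct}
Let $\Th$ be a set of inclusions.
\begin{enumerate}
\item Let $H$ be any least consequence graph of a graph $A$ for $\Rul_\Th$, such as the limit of a fair weak pushout chain starting in $A$.
Then $H$ is conflict free if and only if $A$ embeds in a model of $\Th$.
In that case the quotient of $H$ is such a model, and it embeds in every such model.
\item If $A$ is empty, then $H$ has a conflict if and only if $\Th$ is inconsistent.
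\item Given terms $e$ and $e'$, add a new label $l$ that is not a constant, and put $\Th'=\Th\cup\{l\sqsubseteq e,\ e'\sqcap l\sqsubseteq\bot\}$.
Let $H'$ be any least consequence graph of $\tr(l)$ for $\Rul_{\Th'}$.
Then $H'$ has a conflict if and only if $\Th$ entails $e\sqsubseteq e'$.
\end{enumerate}
If $\Lab$ and $\Th$ are finite, running the saturation algorithm until a conflict appears therefore semi-decides inconsistency and entailment.
\end{theorem}
\begin{proof}
Suppose $A$ embeds in a model $N$.
By~(\ref{eq:models}), $N$ is a consequence graph, so the embedding extends to $H$.
As $N$ has no conflict, neither has $H$.
Conversely, if $H$ is conflict free, then its quotient $M$ is a model by Lemma~\ref{lem:quotient} and~(\ref{eq:models}).
The embeddings $A\to H\to M$ and $M\to H\to N$ complete the first claim.

The second claim holds because the empty graph embeds in every graph.
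For the third, note that a model of $\Th'$ with an $l$-edge is just a model of $\Th$ in which a nonempty subset of $\sem{e}{}\setminus\sem{e'}{}$ has been labeled $l$.
One exists if and only if $\Th$ does not entail $e\sqsubseteq e'$, so the first claim applies.

Finally, if $\Lab$ and $\Th$ are finite, so are $\Rul_\Th$ and $\Rul_{\Th'}$.
By Lemmas~\ref{lem:wpc} and~\ref{lem:algorithm}, the limit of the algorithm is a least consequence graph.
It has a conflict if and only if some $S(i)$ has one.\qed
\end{proof}

If the algorithm reaches a graph without violations, that graph is the limit, and the theorem gives an answer either way.

\subsection{Optimizations}
The three optimizations of~\cite[Section 5.2]{Joosten18} are justified by the same lemmas.

First, a repair may be followed by further sound steps, as long as the vertices remain natural numbers.
The fairness argument only needs $S(i+1)$ to contain a repair of a violation of least weight in $S(i)$, and Lemma~\ref{lem:chain} does the rest.

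Second, a rule $(L,R)$ may be replaced by a rule $(L,R')$ if $(R,R')$ is a weak pushout step for a rule in $\Rul$.
The new rule implies the old one, and it is sound because $(L,R)$ and $(R,R')$ are.
So the consequence graphs do not change.

Third, if $S(i)$ is conflict free and maintains the standard-rules, one may search its quotient instead, numbering each class by its least member.
By~(\ref{eq:violation}), replacing the values of a violation by the least members of their classes gives another violation, of no greater weight.

\section{A Short Proof of Undecidability}\label{sec:undecidable}
Let $\Sigma$ be a finite alphabet and $\Pi$ a finite set of pairs of nonempty words over $\Sigma$.
Write $\approx$ for the least congruence on $\Sigma^*$ that contains $\Pi$.
Thus $u\approx v$ if $u$ can be turned into $v$ by repeatedly replacing a subword that is one side of a pair in $\Pi$ by the other side.
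The theorem of Post~\cite{Post47} and Markov~\cite{Markov47} says that no algorithm decides, given $\Sigma$, $\Pi$ and nonempty words $u$ and $v$, whether $u\approx v$.

\begin{theorem}\label{thm:undecidable}
Consistency of a finite set of sentences over a finite set of labels is undecidable.
This remains so if there is just one constant, the only operation in the sentences is composition, and $\top$ and $\ident$ do not occur in them.
\end{theorem}
\begin{proof}
Take the labels in $\Sigma$ together with new labels $c,d,\bot,\top,\ident$, of which only $c$ is a constant.
Read a nonempty word as the composition of its letters, and let
\[
\Th=\{\,w=w'\mid (w,w')\in\Pi\,\}\ \cup\ \{\ c\cmp u\cmp d=c,\quad c\cmp v\cmp d=\bot\ \}.
\]
We show that $\Th$ is consistent if and only if $u\not\approx v$.

Suppose $u\approx v$.
In a model of $\Th$, the replacements that turn $u$ into $v$ do not change the relation denoted, so $\sem{u}{}=\sem{v}{}$.
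The last two sentences then give $\sem{c}{}=\sem{\bot}{}$, which is false in a standard graph.

Suppose $u\not\approx v$.
As vertices take the classes $[x]$ of words $x\in\Sigma^*$, and give the class of the empty word the name $c$.
Put an $a$-edge from $[x]$ to $[xa]$ for every word $x$ and letter $a$, a single $d$-edge from $[u]$ to $c$, and the edges that make the graph standard.
A word $w$ now denotes the function $[x]\mapsto[xw]$, so the sentences from $\Pi$ hold.
Moreover, $c\cmp w\cmp d$ denotes $\{(c,c)\}$ if $w\approx u$, and $\emptyset$ otherwise.
So the last two sentences hold as well.\qed
\end{proof}

Entailment is undecidable too, as $\Th$ entails $\top=\bot$ exactly when it has no model.
By Theorem~\ref{thm:correct}, it is also undecidable whether the least consequence graphs of the empty graph, for a given finite set of graph rules, contain a conflict.
This is the statement conjectured in~\cite{Amperspiegel}, in the form given to it in~\cite{Joosten18}.

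\section{Conclusion}\label{sec:conclusion}
We have reproved that graph saturation semi-decides inconsistency and entailment for finite inputs, and that both problems are undecidable.
Beyond the usual argument for the chase and the translation of terms, correctness needs only the observation that dividing by $\ident$ neither creates nor removes violations.
Undecidability needs only a semigroup presentation and two further equations, and it already holds for composition with one constant and the empty relation.

\end{document}
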